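# THE NUMBER OF SMALL SEMIDEFINITE BLOCKS NEEDED TO MODEL THE MAXIMUM EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size of models that approximate the maximum eigenvalue of symmetric matrices of a fixed order $m$ within $\epsilon$ on the unit ball. A model is the value of a semidefinite program with $N$ blocks of order $r$, coupled by arbitrary linear equations. For $4\le r\le m$, we show that the least possible $N$ is $\epsilon^{-(m-r)/2+o(1)}$ as $\epsilon\downarrow0$. For polyhedral models, the least size lies between constant multiples of $\epsilon^{-(m-4)/2}$ and $\epsilon^{-(m-2)/2}\log(1/\epsilon)$. Our bounds do not match for $r\le3$, but they show that $N$ grows at least like a power of $1/\epsilon$ whenever $m\ge3$ and $r<m$. They also give polytopes of dimension 35 with $v$ vertices and extension complexity $\Omega(v^{4/7})$. This disproves a conjecture of Kwan, Sauermann, and Zhao.

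**Key words.** semidefinite programming, eigenvalue optimization, spectral bundle methods, polyhedral approximation, extension complexity

**AMS subject classifications.** 90C22, 52A27, 52B05

## 1. Introduction

We study models of the maximum eigenvalue function

$$\lambda_{\max}(u)=\max\{\langle u,z\rangle: z\in\Sigma^m\},\qquad \Sigma^m:=\{z\in S^m_+:\operatorname{tr}z=1\},\tag{1.1}$$

on the space $S^m$ of real symmetric matrices of order $m$, where $S^m_+$ is the positive semidefinite cone. A model replaces $\Sigma^m$ by a set $\check Z$ that is easier to handle:

$$\check f(u):=\sup\{\langle u,z\rangle:z\in\check Z\}.\tag{1.2}$$

Cutting-plane methods take a polytope for $\check Z$. The spectral bundle method [HeR00] adds a small semidefinite block. The models of [Nay99] and [Kiw06, (5.29)–(5.30)] combine such a block with many linear pieces, to balance accuracy against the cost of the subproblem, and [Kiw06, sect. 5.5] admits general closed convex subsets. This raises the question of how much a semidefinite block is worth. The question matters even for small $m$: at a point where the maximum eigenvalue of a large matrix has multiplicity $m$, its directional derivative is given by (1.1).

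We allow every set of the form

$$\check Z=\pi\big(\mathcal L\cap(S^r_+)^N\big),\tag{1.3}$$

where $\mathcal L$ is an affine subspace and $\pi$ is an affine map into $S^m$. We then call $\check f$ an *$(N,r)$-model*. The case $r=1$ covers linear programs with auxiliary variables, and $r=2$ covers programs over three-dimensional second-order cones. The model is *$\epsilon$-accurate* if

$$|\check f(u)-\lambda_{\max}(u)|\le\epsilon\quad\text{whenever }|u|\le1.\tag{1.4}$$

Equivalently, $\check Z$ is within Hausdorff distance $\epsilon$ of $\Sigma^m$. Let $N_r(m,\epsilon)$ be the least $N$ for which such a model exists. It is nonincreasing in $r$.

Auxiliary variables can help a great deal: Ben-Tal and Nemirovski [BeN01] showed that $N_1(2,\epsilon)=O(\log(1/\epsilon))$. Two kinds of limitations are known for larger $m$. First, no exact model exists for $r<m$ [Faw19, Ave19] (see also [Sau20]), but these results give no rate. Second, the bounds of [BFPS15, Faw21, SoP23] grow exponentially in a power of $m$, but they do not address $\epsilon\downarrow0$ for fixed $m$. To our knowledge, models of size polylogarithmic in $1/\epsilon$ had not been excluded for any fixed $m$.

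We show that, for fixed $m$ and $\epsilon\downarrow0$,

$$N_r(m,\epsilon)=\epsilon^{-(m-r)/2+o(1)}\qquad\text{if }4\le r\le m.\tag{1.5}$$

The exponent is attained by the maximum of Rayleigh–Ritz values over $N$ subspaces of dimension $r$. Thus in this range each unit of block order is worth a factor $\epsilon^{-1/2}$ in the number of blocks, and coupling the blocks does not improve the exponent. For $r\le3$ we do not determine the exponent. We do show that the growth is at least a power of $1/\epsilon$ whenever $m\ge3$ and $r<m$, so the construction of [BeN01] has no analogue even for $m=3$.

Our bounds also apply to exact extended formulations. Kwan, Sauermann, and Zhao [KSZ22] proved that certain random polytopes of fixed dimension with $v$ vertices have extension complexity $\Theta(\sqrt v)$. They tentatively conjectured that $O(\sqrt v)$ holds for all polytopes of fixed dimension; their examples of nearly linear complexity have growing dimension. We obtain $\Omega(v^{1-3/(m-1)})$ in dimension $m(m+1)/2-1$, which refutes the conjecture for $m\ge8$.

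The main tool is an incidence inequality for points and hyperplanes (Theorem 3.3). It says that a large product set with many near incidences has comparably many exact ones. Several ingredients come from earlier work.

- The passage from models to factorizations is that of [Yan91, GPT13].
- The planar estimate is the classical smoothing property of the Radon transform. See [KlR11] for a related use of that transform.
- Our reduction to the plane adapts the direct-sum arguments for set disjointness [BJKS04, BrM13].
- For $r\ge5$ we use a Fourier estimate of the type in [Fal85], and we encode scales by Lipschitz functions as in [KeS19].

Section 2 gives the upper bounds and the factorization. Section 3 proves the incidence inequality and treats polyhedral models. Semidefinite blocks are analyzed in section 4. Section 5 contains the main theorem and its consequences.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_p$ for vector $p$-norms, and $\|\cdot\|_p$ for $L^p$ norms. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $m$ and may change between occurrences. We assume $m\ge3$ and $0<\epsilon\le1/2$, and set $n:=m-2$.

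## 2. Models and factorizations

We begin with the models that turn out to have the optimal exponent.

**LEMMA 2.1.** (i) *$N_r(m,\epsilon)\le C\epsilon^{-(m-r)/2}$ for $1\le r\le m$.*

(ii) *$N_1(m,\epsilon)\le C\epsilon^{-(m-2)/2}\log(1/\epsilon)$.*

*Proof.* (i) If $e$ is a unit eigenvector for $\lambda_{\max}(u)$ and $e'$ is a unit vector, then

$$0\le\lambda_{\max}(u)-e'^Tue'=(e'-e)^T(\lambda_{\max}(u)I-u)(e'-e)\le2|u|\,|e'-e|^2.\tag{2.1}$$

Let $h:=\sqrt{\epsilon/2}$, and take an $h$-net $d_1,\dots,d_N$ of the unit sphere of $\mathbb R^{m-r+1}$ with $N\le Ch^{r-m}$. Let the columns of $p_j$ be an orthonormal basis of $\mathbb R^{r-1}\times\mathbb Rd_j$. Each unit vector is within $h$ of a unit vector in one of these subspaces. By (2.1), the model $\max_j\lambda_{\max}(p_j^Tup_j)$ is $\epsilon$-accurate. It corresponds to

$$\check Z=\Big\{\sum\nolimits_jp_jz_jp_j^T:\ z_j\in S^r_+,\ \sum\nolimits_j\operatorname{tr}z_j=1\Big\}.$$

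(ii) Take $r=2$. The cone $S^2_+$ is isomorphic to $\{(\tau,z)\in\mathbb R\times\mathbb R^2:|z|\le\tau\}$, with $\tau$ the trace. By [BeN01], some cone between this one and $\{|z|\le(1-\epsilon)\tau\}$ has a linear extended formulation of size $O(\log(1/\epsilon))$. Substituting it for each block changes the model by at most $C\epsilon$ on the unit ball. □

For lower bounds we test a model on matrices of rank one. Let

$$X:=[0,1)^n\times[0,1),\qquad Y:=[0,1)^n\times[-n-2,1).$$

For $x=(\xi,s)$ and $y=(\eta,t)$ in $\mathbb R^n\times\mathbb R$, define

$$\phi(x,y):=\langle\xi,\eta\rangle+s+t.$$

A *$\delta$-system of order $r$ and length $J$* consists of bounded Borel maps $\alpha_j:X\to\mathbb R^r$ and $\beta_j:Y\to\mathbb R^r$, $j=1,\dots,J$, such that

$$|F-\phi^2|\le\delta^2\ \text{ on }X\times Y,\quad\text{where}\quad F:=\sum\nolimits_jT_j,\quad T_j(x,y):=\langle\alpha_j(x),\beta_j(y)\rangle^2.\tag{2.2}$$

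**LEMMA 2.2.** *An $\epsilon$-accurate $(N,r)$-model yields a $C\sqrt\epsilon$-system of order $r$ and length at most $r^2N+1$.*

*Proof.* Let $\hat x:=(\xi,s,1)$ and $\hat y:=(\eta,1,t)$, so that $\phi=\langle\hat x,\hat y\rangle$. Let $\mathcal K$ be the smallest face of $(S^r_+)^N$ containing $\mathcal L\cap(S^r_+)^N$. Then $\mathcal L$ meets the relative interior of $\mathcal K$, and $\mathcal K$ is self-dual in its linear span.

By (1.4), for each $x$ there is $A(x)\in\mathcal L\cap\mathcal K$ with $|\pi A(x)-\hat x\hat x^T/|\hat x|^2|\le2\epsilon$. For each $y$, the affine function

$$A\mapsto\langle\pi A,\hat y\hat y^T\rangle/|\hat y|^2+\epsilon$$

is nonnegative on $\mathcal L\cap\mathcal K$. By conic duality, it equals $\langle A,B(y)\rangle+b(y)$ on this set for some $B(y)\in\mathcal K$ and $b(y)\ge0$. Hence

$$\big|\,|\hat x|^2|\hat y|^2\big(\langle A(x),B(y)\rangle+b(y)\big)-\phi(x,y)^2\big|\le C\epsilon.$$

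Writing each block of $A(x)$ and $B(y)$ as a sum of $r$ positive semidefinite matrices of rank at most one gives $r^2N+1$ terms of the required form. To obtain bounded Borel maps, use this construction on a finite grid of mesh at most $\epsilon$, and extend the maps as constants on the cells. This adds an error of at most $C\epsilon$. □

## 3. An incidence inequality

A *weight* is a bounded nonnegative Borel function on $\mathbb R^{n+1}$ with bounded support. We write $ab$ for $a(x)b(y)$. For $w\in\mathbb R$, let $\nu_w$ be the measure $d\xi\,d\eta\,ds$ on the surface $\{\phi=w\}$, and put $I_w(a,b):=\int ab\,d\nu_w$. With

$$a^*(y):=\int a(\xi,w-t-\langle\xi,\eta\rangle)\,d\xi,\qquad b^*(x):=\int b(\eta,w-s-\langle\xi,\eta\rangle)\,d\eta,$$

the measure $\nu=\nu_w$ satisfies, for all weights,

$$\int ab\,d\nu=\int a\,b^*\,dx=\int a^*\,b\,dy.\tag{3.1}$$

**LEMMA 3.1.** *If $n=1$, then $|I_w(a,b)-I_0(a,b)|\le2\sqrt{\pi|w|}\,\|a\|_2\|b\|_2$.*

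*Proof.* Taking Fourier transforms in the last variable, we have

$$I_w(a,b)=\frac1{2\pi}\int e^{i\omega w}\iint e^{-i\omega\xi\eta}\,\hat a(\xi,\omega)\hat b(\eta,\omega)\,d\xi\,d\eta\,d\omega.$$

By Plancherel's theorem, the double integral has modulus at most $(2\pi/|\omega|)^{1/2}\|\hat a(\cdot,\omega)\|_2\|\hat b(\cdot,\omega)\|_2$. Now use $|e^{i\omega w}-1|\le|2\omega w|^{1/2}$, the Cauchy–Schwarz inequality in $\omega$, and Plancherel's theorem again. □

The next lemma turns such an estimate into a bound that holds for most pairs. In it, $a\mapsto\bar a$ is either the identity or averaging over the cubes of a fixed grid.

**LEMMA 3.2.** *Let $\nu$ and $\nu'$ be measures, with $a^*,b^*$ associated to $\nu$ by (3.1). Suppose that all weights satisfy*

$$\int ab\,d\nu\le c_1\int ab\,d\nu'+c_2\|\bar a\|_2\|\bar b\|_2.$$

*Then for $\Lambda>0$, the set $E:=\{a^*(y)b^*(x)>\Lambda\,\bar a(x)\bar b(y)\}$ satisfies*

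$$\int_Eab\,d\nu\le c_1\int ab\,d\nu'+7c_2\Lambda^{-1/2}\int ab\,d\nu.$$

*Proof.* For integers $p,q$, let $a_p$ be the restriction of $a$ to $\{2^p\bar a\le b^*<2^{p+1}\bar a\}$, and $b_q$ that of $b$ to $\{2^q\bar b\le a^*<2^{q+1}\bar b\}$. Put $A_p:=\int a_pb^*dx$ and $B_q:=\int a^*b_q\,dy$. Each of these two sequences has sum at most $\int ab\,d\nu$. Moreover,

$$\|\overline{a_p}\|_2^2=\int a_p\overline{a_p}\le\int a_p\bar a\le2^{-p}A_p,$$

and similarly $\|\overline{b_q}\|_2^2\le2^{-q}B_q$.

Only products $a_pb_q$ with $2^{p+q+2}>\Lambda$ contribute to the integral over $E$. Apply the hypothesis to each of them. The first terms sum to at most $c_1\int ab\,d\nu'$. For the second terms, use $\sum_{p+q=k}(A_pB_q)^{1/2}\le\int ab\,d\nu$ and $\sum_{2^{k+2}>\Lambda}2^{-k/2}\le7\Lambda^{-1/2}$. □

We now apply the planar estimate to one coordinate at a time. The gains multiply, whereas the exceptional masses only add.

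**THEOREM 3.3.** *Let $a,b$ be weights on $\mathbb R^{n+1}$.*

(i) *For $w\ne0$ and $\Lambda>0$, the set $E:=\{a^*b^*>(\Lambda|w|)^nab\}$ satisfies*

$$\int_Eab\,d\nu_w\le nI_0(a,b)+25n\Lambda^{-1/2}I_w(a,b).$$

(ii) *For all real $w,w'$,*

$$I_w(a,b)\le2nI_{w'}(a,b)+C|w-w'|^{n/2}\|a\|_2\|b\|_2.\tag{3.2}$$

*Proof.* (i) For a pair with $\phi(x,y)=w$ and $i=0,\dots,n$, define two partial integrals:

- $a_i(x,y)$ is the integral of $a(\xi',w-t-\langle\xi',\eta\rangle)$ over $\xi'_{i+1},\dots,\xi'_n$, with $\xi'_j=\xi_j$ for $j\le i$;
- $b_i(x,y)$ is the integral of $b(\eta',w-s-\langle\xi,\eta'\rangle)$ over $\eta'_1,\dots,\eta'_i$, with $\eta'_j=\eta_j$ for $j>i$.

Thus $a_0=a^*$, $a_n=a$, $b_0=b$, and $b_n=b^*$.

Fix $i\ge1$ and $\zeta:=(\xi_1,\dots,\xi_{i-1},\eta_{i+1},\dots,\eta_n)$. Consider the planar weights

$$a_\zeta(\xi_i,\sigma):=\int a\Big(\xi,\sigma-\sum_{j>i}\xi_j\eta_j\Big)d\xi_{i+1}\cdots d\xi_n,$$

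$$b_\zeta(\eta_i,\tau):=\int b\Big(\eta,\tau-\sum_{j<i}\xi_j\eta_j\Big)d\eta_1\cdots d\eta_{i-1}.$$

Substitute $\sigma=s+\sum_{j>i}\xi_j\eta_j$ and $\tau=t+\sum_{j<i}\xi_j\eta_j$. Then $\phi=\xi_i\eta_i+\sigma+\tau$. By Fubini's theorem, the image of $ab\,d\nu_w$ in the variables $(\zeta,\xi_i,\sigma,\eta_i,\tau)$ is $d\zeta$ times the planar measure $a_\zeta b_\zeta\,d\nu_w$. The same holds with $0$ in place of $w$. In these variables,

$$a_i=a_\zeta,\qquad a_{i-1}=a_\zeta^*,\qquad b_{i-1}=b_\zeta,\qquad b_i=b_\zeta^*.$$

In particular, $a_ib_{i-1}>0$ almost everywhere for $ab\,d\nu_w$.

Apply Lemmas 3.1 and 3.2 to $a_\zeta,b_\zeta$ with the threshold $\Lambda|w|$, and integrate over $\zeta$. We find that

$$\frac{a_{i-1}}{a_i}\cdot\frac{b_i}{b_{i-1}}\le\Lambda|w|$$

outside a set of mass at most $I_0+25\Lambda^{-1/2}I_w$. The product of the left sides over $i=1,\dots,n$ is $a^*b^*/(ab)$, which proves (i).

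(ii) Translating $b$ in $t$, we may assume $w'=0\ne w$. For $\Lambda=(50n)^2$, part (i) gives $I_w\le2nI_0+2\int_{E^c}ab\,d\nu_w$. By the Cauchy–Schwarz inequality and (3.1),

$$\int_{E^c}ab\,d\nu_w\le(\Lambda|w|)^{n/2}\int\Big(\frac{a^2b}{b^*}\Big)^{1/2}\Big(\frac{ab^2}{a^*}\Big)^{1/2}d\nu_w\le(\Lambda|w|)^{n/2}\|a\|_2\|b\|_2.$$

Here we omit the pairs with $a^*b^*=0$, which carry no mass. □

This already suffices for polyhedral models.

**THEOREM 3.4.** *$N_1(m,\epsilon)\ge c\,\epsilon^{-(m-4)/2}$.*

*Proof.* We may assume that $\epsilon$ is small. In the $\delta$-system of Lemma 2.2, each $T_j$ is a product $a_jb_j$ of weights supported in $X$ and $Y$. Let $w:=\delta\sqrt{8n}$ and $I:=\int F\,d\nu_w$. Both $\nu_w$ and $\nu_0$ give $X\times Y$ mass one, so $I\ge7w^2/8$ and $\int F\,d\nu_0\le\delta^2$.

Take $\Lambda=(100n)^2$ in Theorem 3.3(i). The exceptional sets $E_j$ have total mass at most $n\delta^2+I/4\le I/2$. Outside $E_j$ we have $a_j^*b_j^*\le Cw^{n+2}$, because $a_jb_j\le F\le2w^2$ on $\{\phi=w\}$. Two applications of the Cauchy–Schwarz inequality give

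$$\frac I2\le Cw^{1+n/2}\sum_j\int\frac{a_jb_j\,d\nu_w}{(a_j^*b_j^*)^{1/2}}\le Cw^{1+n/2}\sum_j\big(\|a_j\|_1\|b_j\|_1\big)^{1/2}\le Cw^{1+n/2}\Big(J\iint F\Big)^{1/2}.$$

Since $\iint F\le C$, we get $J\ge cw^{2-n}=cw^{4-m}$. □

## 4. Semidefinite blocks

### 4.1. A random near incidence

Let $\ell\ge2$ be an integer and $K$ a power of two with $\ell^3\le K\le\ell^4$. Put

$$w:=2^{-\ell},\qquad\delta:=w/K,$$

and fix a $\delta$-system of order $r$, $2\le r\le m$. In this section (2.2) is needed only almost everywhere.

We first normalize each term. With $\Gamma_j:=\int\alpha_j\alpha_j^Tdx$, replace $\alpha_j$ by $(\Gamma_j^\dagger)^{1/2}\alpha_j$ and $\beta_j$ by $\Gamma_j^{1/2}\beta_j$, where $\dagger$ denotes the pseudoinverse. This preserves $T_j$ almost everywhere and gives

$$\int|\alpha_j|^2dx\le r,\qquad\int|\beta_j|^2dy=M_j:=\iint T_j,\qquad\sum\nolimits_jM_j\le C.\tag{4.1}$$

Let $\chi:=w^{-1}\mathbf 1[w\le\phi\le2w]$. Then $d\mu:=\chi\,dx\,dy$ is a probability measure on $X\times Y$. Put $I_j:=\int T_j\,d\mu$ and $I:=\sum_jI_j$, and draw a triple $(j,x,y)$ from the law

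$$\mathbb P:=T_j\,d\mu/I.$$

On the support of $\mu$ we have $w^2/2\le F\le5w^2$. Hence $w^2/2\le I\le5w^2$, and the law of $(x,y)$ is at most $10\mu$.

Let $[\xi]_k$ be the dyadic cube of side $2^{-k}$ containing $\xi$. We study the random variables

$$U_k:=2^{nk}\,\mathbb P([\xi]_k\mid j,y),\qquad V_k:=2^{nk}\,\mathbb P([\eta]_k\mid j,x),\qquad\kappa:=\frac{|\alpha_j(x)|^2|\beta_j(y)|^2}{T_j(x,y)}.$$

The first two measure how strongly the sampled term is localized. The third measures the cancellation in its inner product.

We write $A\lesssim B$ if $A\le\ell^CB$. An event is *likely* if its probability is at least $1-C/\ell$. We shall often use the following fact, usually for conditional laws.

**(M)** Suppose a random element has density $p$, and $q\ge0$ has integral at most $M$. Then $q\le KMp$ at the sampled point, except with probability at most $1/K$.

Indeed, $p$ integrates to at most $1/K$ over $\{q>KMp\}$. Since $K\ge\ell^3$, it is likely that $O(\ell^2)$ given instances of (M) all hold.

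**LEMMA 4.1.** *It is likely that*

$$\kappa\lesssim w^{-3},\qquad U_\ell V_\ell\lesssim J^2,\qquad\kappa\,U_\ell V_\ell\lesssim Jw^{-2}.\tag{4.2}$$

*Proof.* By (4.1), $\mathbb E\kappa\le r\sum_jM_j/(wI)\le Cw^{-3}$. Markov's inequality gives the first bound.

Let $T_j^X(x):=\int T_j\chi\,dy$ and $T_j^Y(y):=\int T_j\chi\,dx$. Given $(j,y)$, the point $x$ has density $T_j\chi/T_j^Y$, whereas $\int U_\ell\chi\,dx\le1$. By (M) and the symmetric argument, it is likely that

$$U_\ell V_\ell\lesssim T_j^2/(T_j^XT_j^Y).\tag{4.3}$$

The pair $(j,x)$ has density $T_j^X/I$, so (M) with $q=1$ gives $I\lesssim JT_j^X$. Similarly $I\lesssim JT_j^Y$. As $T_j\le10I$, the second bound follows from (4.3).

Finally, apply (M) to the laws of $x$ and $y$ given $j$, and twice to the law of $j$. This gives

$$|\alpha_j|^2\lesssim T_j^X/I_j,\qquad|\beta_j|^2\lesssim M_jT_j^Y/I_j,\qquad M_j\lesssim I_j/I,\qquad1\lesssim JI_j/I.$$

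Therefore $\kappa\lesssim JT_j^XT_j^Y/(I^2T_j)$. Multiplying by (4.3) gives the third bound. □

### 4.2. Localization versus cancellation

The next lemma shows that a term must be localized or must have much cancellation. It is here that the order $r$ enters.

**LEMMA 4.2.** *It is likely that $w^{-n}\lesssim U_\ell V_\ell\,\kappa^{(r-2)/2}$.*

*Proof.* We first adapt (3.2) to the measure $\mu$. For weights $a,b$ supported in $X,Y$, let $\bar a,\bar b$ be their averages over dyadic cubes of side $\delta$. On a product of two such cubes, $\phi$ varies by at most $\delta_1:=(2n+2)\delta$. With $d\mu_0:=\delta^{-1}\mathbf 1[|\phi|\le\delta+\delta_1]\,dx\,dy$ on $X\times Y$, we have

$$\int ab\,d\mu\le\frac1w\int_{w-\delta_1}^{2w+\delta_1}I_\sigma(\bar a,\bar b)\,d\sigma,\qquad\frac1\delta\int_0^\delta I_\sigma(\bar a,\bar b)\,d\sigma\le\int ab\,d\mu_0.$$

Averaging (3.2) over these two ranges gives

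$$\int ab\,d\mu\le C\int ab\,d\mu_0+Cw^{n/2}\|\bar a\|_2\|\bar b\|_2.$$

For the rest of the proof, let $a^*(y):=\int a\chi\,dx$ and $b^*(x):=\int b\chi\,dy$. By Lemma 3.2, the inequality

$$a^*(y)b^*(x)\le K^2w^n\,\bar a(x)\bar b(y)\tag{4.4}$$

fails on a set whose mass under $ab\,d\mu$ is at most

$$C\int ab\,d\mu_0+CK^{-1}\int ab\,d\mu.\tag{4.5}$$

Next, we minorize each $T_j$ by products of weights. Where $\alpha_j$ and $\beta_j$ are nonzero, put $\tilde\alpha:=\alpha_j/|\alpha_j|_\infty$ and $\tilde\beta:=\beta_j/|\beta_j|_1$. Say that $(j,x,y)$ has *level* $k\ge1$ if

$$2h\le|\langle\tilde\alpha(x),\tilde\beta(y)\rangle|<4h,\qquad h:=2^{-k}.$$

Then $2^k\le C\kappa^{1/2}$, so it is likely that $k\le C\ell$ by Lemma 4.1.

Fix $j$ and $k$. Identify each facet of $[-1,1]^r$ with $[-1,1]^{r-2}\times[-1,1]$. Cutting the first factor into cubes of side $h$ gives $O(h^{2-r})$ *columns*. A *box* is the part of a column whose last coordinate lies in an interval of length at least $h$ obtained by repeatedly bisecting $[-1,1]$. We assign boundary points so that the smallest boxes partition the surface of $[-1,1]^r$ and larger boxes are unions of smallest ones.

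Given $y$, consider the smallest boxes on whose closure $|\langle\cdot,\tilde\beta(y)\rangle|\ge h$. In each column they form at most two runs, one for each sign. Their union in that column therefore splits into $O(k)$ maximal boxes, which we call the *boxes of $y$*. For each box $R$, set

$$a_R:=|\alpha_j|_\infty^2\,\mathbf 1[\tilde\alpha\in R],\qquad b_R:=h^2|\beta_j|_1^2\,\mathbf 1[R\text{ is a box of }y].$$

These weights have three properties.

(a) $\sum_Ra_Rb_R\le T_j$.

(b) At a triple of level $k$, exactly one box $R$ has $a_Rb_R>0$, and $T_j\le16a_Rb_R$ for this box. This holds because $\langle\cdot,\tilde\beta\rangle$ varies by at most $h$ on a smallest box.

(c) For each $x$, at most $k+2$ boxes have $a_R(x)>0$. For each $y$, at most $Ck2^{k(r-2)}$ boxes have $b_R(y)>0$.

Sum (4.5) over all $j$, $R$, and $k\le C\ell$. By (a) and (b), the probability that the sampled triple has level at most $C\ell$ and violates (4.4) for its own box is at most

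$$\frac{C\ell}{I}\Big(\int F\,d\mu_0+\frac IK\Big)\le C\ell\Big(\frac{\delta^2}{w^2}+\frac1K\Big)\le\frac C\ell.$$

It remains to express (4.4) through $U_\ell$ and $V_\ell$. Let $Q_R(\cdot\mid y)$ be the law of $[\xi]_\ell$ when $x$ has density $a_R\chi/a_R^*(y)$. It is likely that $w+\delta_1\le\phi\le2w-\delta_1$. In that case $\chi(\cdot,y)=1/w$ on the whole $\delta$-cube of $x$, so

$$\bar a_R(x)/a_R^*(y)\le K^{n+1}w^{-n}Q_R([\xi]_\ell\mid y).$$

For each $k\le C\ell$, apply (M) to the law of $[\xi]_\ell$ given $(j,y)$. Take for $q$ the sum of $Q_R(\cdot\mid y)$ over the boxes of $y$ with $a_R^*(y)>0$. By (c) and the symmetric argument, it is likely that

$$\bar a_R(x)/a_R^*(y)\lesssim2^{k(r-2)}U_\ell,\qquad\bar b_R(y)/b_R^*(x)\lesssim V_\ell.$$

Insert these bounds into (4.4) and use $2^k\le C\kappa^{1/2}$. □

### 4.3. Bounding the cancellation

For $r\ge5$, the bound $\kappa\lesssim w^{-3}$ is too weak to give (1.5). It improves when the localization is spread evenly over the scales.

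**LEMMA 4.3.** *Let $H\ge1$, and let $\theta_1,\theta_2\ge0$ satisfy $\theta_1+\theta_2\le n-2$. Let $G$ be the event that*

$$U_k\le H2^{\theta_1k}\quad\text{and}\quad V_k\le H2^{\theta_2k}\quad\text{for }k=0,\dots,\ell.\tag{4.6}$$

*Then it is likely that either $G$ fails, or*

$$\kappa\lesssim Hw^{-2}\quad\text{and}\quad2^{(m-r-\theta_1-\theta_2)\ell}\lesssim H^{(r+2)/2}.\tag{4.7}$$

*Proof.* Let $p_j$ and $q_j$ be the densities of $x$ and $y$ given $j$. Let $X_j$ consist of the points $x$ such that

$$|\alpha_j(x)|^2\le Kr\,p_j(x)\quad\text{and}\quad\mathbb P([\xi]_k\mid j)\le KH2^{(\theta_1-n)k}\ \text{ for all }k\le\ell.$$

Define $Y_j$ in the same way, using $|\beta_j|^2\le KM_jq_j$ and $\theta_2$. By (M), it is likely that the two density bounds hold, that $\mathbb P([\xi]_k\mid j)\le K\,\mathbb P([\xi]_k\mid j,y)$ for all $k\le\ell$, and that the symmetric inequalities hold. So it is likely that $G$ implies $(x,y)\in X_j\times Y_j$.

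Put $p:=p_j\mathbf 1_{X_j}$ and $q:=q_j\mathbf 1_{Y_j}$. We claim that

$$\Big|\iint e^{i\omega\phi}pq\,dx\,dy\Big|\le CKH2^{-k}\quad\text{if }2^{k-1}\le|\omega|\le2^k,\ 1\le k\le\ell.\tag{4.8}$$

Let $\xi^0,\eta^0$ be the lower corners of $[\xi]_k,[\eta]_k$. Then

$$\langle\xi,\eta\rangle=\langle\xi^0,\eta^0\rangle+\langle\xi-\xi^0,\eta\rangle+\langle\xi^0,\eta-\eta^0\rangle.$$

After multiplication by $\omega$, the last two terms form a sum of $2n$ products of a function of $\xi$ and a function of $\eta$, all bounded by one. Expanding their exponential gives a series of such products whose coefficients have absolute sum at most $e^{2n}$. Absorb $e^{i\omega s}$ and $e^{i\omega t}$ into the two factors.

Each term of the series contributes a bilinear form with matrix $(e^{i\omega\langle\xi^0,\eta^0\rangle})$. The entries of its two vectors are bounded by the masses of the cubes under $p$ and $q$. The squared norms of these vectors are therefore at most $KH2^{(\theta_1-n)k}$ and $KH2^{(\theta_2-n)k}$.

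The large sieve inequality [MoV73] states that a matrix $(e^{ia\vartheta_b})_{0\le a<L,\,b}$ has squared operator norm at most $L+2\pi/\Delta$ if the numbers $\vartheta_b$ are $\Delta$-separated modulo $2\pi$. Our matrix is the $n$th tensor power of such a matrix with $L=2^k$ and $\Delta\ge2^{-k-1}$, so its norm is at most $C2^{nk/2}$. The left side of (4.8) is thus at most $CKH2^{(\theta_1+\theta_2-n)k/2}$, which proves the claim.

Majorize the indicator of $[1,2]$ by a fixed nonnegative integrable function whose Fourier transform is supported in $[-1,1]$. Using (4.8), and the trivial bound for $|\omega|\le1$, we get

$$\int pq\,d\mu\le C\int_{|\omega|\le1/w}\Big|\iint e^{i\omega\phi}pq\,dx\,dy\Big|\,d\omega\le C\ell KH.$$

Consequently,

$$\mathbb E\big[\kappa\,\mathbf 1_{X_j\times Y_j}\big]\le I^{-1}\sum\nolimits_jK^2rM_j\cdot C\ell KH\lesssim Hw^{-2}.$$

Markov's inequality gives the first bound in (4.7). The second follows from Lemma 4.2 and (4.6) with $k=\ell$. □

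### 4.4. Choice of scales

Condition (4.6) need not hold on all scales. However, it holds on a suitable range of scales, and that range can be blown up to a new system.

**LEMMA 4.4.** *If $r\ge4$ and $0<\theta<m-r$, then $\mathbb P(U_\ell V_\ell\le w^{-\theta})\to0$ as $\ell\to\infty$, uniformly over the systems of section 4.1 with $K\le2\ell^3$.*

*Proof.* Fix $\theta'\in(\theta,m-r)$ and $\gamma>0$ such that

$$(r+2)\gamma<m-r-\theta'.\tag{4.9}$$

Let $\mathcal G$ be the set of pairs $(g_1,g_2)$ of nondecreasing $n$-Lipschitz functions on $[0,1]$ with $g_1(0)=g_2(0)=0$ and $g_1(1)+g_2(1)\le\theta'$. It is compact in the uniform norm.

A *window* consists of numbers $z_1,z_2,h>0$ with sum one and slopes $\theta_1,\theta_2\ge0$ with sum at most $\theta'$. It *fits* $(g_1,g_2)$ if

$$g_i(z_i+h')-g_i(z_i)<\theta_ih'+\gamma h\quad\text{for }0\le h'\le h,\ i=1,2.$$

Every pair in $\mathcal G$ has a fitting window. Indeed, $\int_0^1(g_1'(z)+g_2'(1-z))\,dz\le\theta'$, so at some $z\in(0,1)$ both derivatives exist and have sum at most $\theta'$. Take them as the slopes, with $z_1=z$, $z_2=1-z-h$, and $h$ small. Fitting is an open condition, so a finite list of windows, independent of $\ell$, suffices for all of $\mathcal G$.

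Now define $g_1(k/\ell):=\ell^{-1}\max_{i\le k}\log_2U_i$ and interpolate linearly. Define $g_2$ from $V$ in the same way. These functions are nondecreasing and $n$-Lipschitz, because $U_{k+1}\le2^nU_k$ and $V_{k+1}\le2^nV_k$. By (M), it is likely that

$$U_i\le KU_k\quad\text{and}\quad V_i\le KV_k\quad\text{for all }i\le k\le\ell.\tag{4.10}$$

If (4.10) holds, $U_\ell V_\ell\le w^{-\theta}$, and $\ell$ is large, then $(g_1,g_2)\in\mathcal G$. It therefore suffices to show that, for each fixed window, the probability that it fits and (4.10) holds tends to zero.

Fix a window, and put $k_i:=\lfloor z_i\ell\rfloor$ and $\ell':=\ell-k_1-k_2$. Then $h\ell\le\ell'\le h\ell+2$. On the event in question,

$$\frac{U_{k_1+k}}{U_{k_1}}\le CK2^{\theta_1k+\gamma\ell'},\qquad\frac{V_{k_2+k}}{V_{k_2}}\le CK2^{\theta_2k+\gamma\ell'}\quad\text{for }0\le k\le\ell'.\tag{4.11}$$

Let $\xi^0,\eta^0$ be the lower corners of $[\xi]_{k_1},[\eta]_{k_2}$, and let $\tau:=2^{-k_1-k_2}$. Define

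$$\xi':=2^{k_1}(\xi-\xi^0),\qquad s':=\frac{s+\langle\xi,\eta^0\rangle}\tau-d,$$

$$\eta':=2^{k_2}(\eta-\eta^0),\qquad t':=\frac{t+\langle\xi^0,\eta-\eta^0\rangle}\tau+d,$$

where the integer $d$ is chosen so that $s'\in[0,1)$. For fixed $\Pi:=(\xi^0,\eta^0,d)$, the maps $x\mapsto x'=(\xi',s')$ and $y\mapsto y'=(\eta',t')$ are affine, and

$$\phi(x,y)=\tau\,\phi(x',y').$$

The set $\{x:x'\in X\}$ lies in $X$ unless the sampled $s$ is within $n2^{-k_1}+\tau$ of $0$ or $1$. The probability of this exception tends to zero. For large $\ell$, the set $\{y:y'\in Y\}$ lies in $Y$, because $0\le d\tau<n+1$.

For each nonexceptional $\Pi$, the functions $\tau^{-2}T_j$ thus form a $(\delta/\tau)$-system of order $r$ in the variables $(x',y')$. Its parameters are $\ell'$ and $K$, and $\ell'^3\le K\le\ell'^4$ for large $\ell$. Its law, as defined in section 4.1, is $\mathbb P$ conditioned on $\Pi$. Denote its localization variables by $U'_k,V'_k$.

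Given $y$ and $\xi^0$, the integer $d$ has at most $n+3$ possible values, since $t'\in[-n-2,1)$. Apply (M) to the law of $[\xi]_{k_1+k}$ given $(j,y,\xi^0)$, taking for $q$ the sum of its conditional laws for these values of $d$. This shows that it is likely that

$$U'_k\le CK\,U_{k_1+k}/U_{k_1}\quad\text{for all }k\le\ell'.$$

Since $x$ and $\eta^0$ determine $\Pi$, we also have $V'_k=V_{k_2+k}/V_{k_2}$.

For large $\ell$, (4.11) now shows that the new system satisfies (4.6) with $H=2^{2\gamma\ell'}$. Lemma 4.3 applies, because $\theta_1+\theta_2<m-r\le n-2$. By (4.9), the second inequality of (4.7) is false for large $\ell'$. So (4.6) has conditional probability at most $C/\ell'$ for each nonexceptional $\Pi$. Averaging over $\Pi$ completes the proof. □

## 5. The size of accurate models

We can now combine the estimates.

**THEOREM 5.1.** *Fix $m\ge3$, and let $L:=\log(1/\epsilon)$.*

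(i) *If $4\le r\le m$, then for each $\gamma>0$ and all sufficiently small $\epsilon$,*

$$\epsilon^{-(m-r)/2+\gamma}\le N_r(m,\epsilon)\le C\epsilon^{-(m-r)/2}.$$

(ii) *If $r\le4\le m$, then $N_r(m,\epsilon)\ge L^{-C}\epsilon^{-(m-4)/2}$ for all sufficiently small $\epsilon$.*

(iii) *For all sufficiently small $\epsilon$,*

$$N_1(m,\epsilon)\ge N_2(m,\epsilon)\ge L^{-C}\epsilon^{-(m-2)/4},\qquad N_3(m,\epsilon)\ge L^{-C}\epsilon^{-(2m-7)/8}.$$

*In particular, $N_r(m,\epsilon)$ grows at least like a positive power of $1/\epsilon$ whenever $r<m$.*

*Proof.* The upper bound is Lemma 2.1(i). For the lower bounds, take an $\epsilon$-accurate $(N,r)$-model with $r\ge2$. Lemma 2.2 gives a $\delta_0$-system with $\delta_0=C\sqrt\epsilon$ and $J\le CN$.

Let $K$ be the least power of two with $K\ge\ell^3$, and choose the largest $\ell$ for which $2^{-\ell}/K\ge\delta_0$. Then section 4 applies, with $\ell\le CL$ and $w\le CL^3\sqrt\epsilon$. For small $\epsilon$, some triple satisfies the conclusions of Lemmas 4.1 and 4.2 simultaneously. For such a triple,

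$$J\gtrsim w^2\kappa\,U_\ell V_\ell\gtrsim w^{2-n}\kappa^{-(r-4)/2}.\tag{5.1}$$

For $r=4$ this proves (ii), and smaller $r$ follow by monotonicity. The same two lemmas give

$$J^2\gtrsim U_\ell V_\ell\gtrsim w^{-n+3(r-2)/2},$$

which proves (iii) on taking $r=2$ and $r=3$.

For (i) we may assume $r<m$. Fix $\theta\in(0,m-r)$. By Lemma 4.4, we can require in addition that $U_\ell V_\ell>w^{-\theta}$. If $\kappa\le w^{-2}$, then (5.1) gives $J\gtrsim w^{-(m-r)}$. If $\kappa>w^{-2}$, its first inequality gives $J\gtrsim w^{-\theta}$. It remains to take $\theta$ close to $m-r$. □

The *extension complexity* of a polytope is the least number of facets of a polytope of which it is an affine image.

**COROLLARY 5.2.** *For each $m\ge5$ there are polytopes of dimension $m(m+1)/2-1$, with arbitrarily large numbers $v$ of vertices, whose extension complexity is at least $c\,v^{1-3/(m-1)}$. For $m=8$, the dimension is $35$ and the exponent is $4/7$.*

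*Proof.* Let $P_h$ be the convex hull of the matrices $ee^T$, where $e$ ranges over an $h$-net of the unit sphere of $\mathbb R^m$ with at most $Ch^{1-m}$ points. By (2.1), its support function is a $2h^2$-accurate model. In particular, $P_h$ has the dimension of $\Sigma^m$ for small $h$.

An extension with $N$ facets represents $P_h$ in the form (1.3) with $r=1$, through its slack variables. Theorem 3.4 gives

$$N\ge ch^{4-m}\ge c\,v^{(m-4)/(m-1)}.$$

Since extension complexity is at most $v$, we also have $v\to\infty$ as $h\downarrow0$. □

*Remark* 5.3. (i) The models of [Kiw06, (5.12)] have affine pieces, and the lower bounds cover these as well. Suppose that $\check f(u)=\sup\{\langle u,z\rangle-e:(z,e)\in W\}$ satisfies (1.4), where $W$ has a representation of the form (1.3). Taking $u=0$ shows that $e\ge-\epsilon$ on $W$. By the minimax theorem, each $z_0\in\Sigma^m$ admits $(z,e)\in W$ with $|z-z_0|+e\le2\epsilon$. Hence the set $\{z:(z,e)\in W,\ e\le2\epsilon\}$ defines a $3\epsilon$-accurate $(N+1,r)$-model.

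(ii) Our results concern uniform accuracy on a ball. They do not bound the iteration count of a bundle method, whose model needs to be accurate only near its trial points.

(iii) The exact exponents for $r\le3$ and $r<m$ remain open. For $r=1,2$ we have placed them between $\max\{(m-4)/2,(m-2)/4\}$ and $(m-2)/2$. The first undecided case is $m=3$, where the bounds are $1/4$ and $1/2$.
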